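# Regular Smooth plus Nonsmooth Decompositions for Nonflat Complementarity Problems in Two or More Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonlinear complementarity problem can be written as a nonsmooth equation $\Phi(x)=0$. Some trust region methods split $\Phi=p+q$ and differentiate only the smooth part $p$. The decomposition is regular if $\nabla p\,\Phi$ vanishes only at solutions. We ask which problems have regular decompositions with uniformly small $q$. In two or more variables, it suffices that $\Phi$ be continuous and nonflat, meaning that $\Phi/\|\Phi\|$ is constant on no open set. This covers every polynomial problem with at least three nonzero components, whether or not it is solvable. Under the same hypotheses, if a solution exists, $p$ can be chosen so that the trust region iteration, with suitable radii and no acceptance test, approaches the solution set from every starting point. This is an existence result, since $p$ is built from a known solution. Examples show that small regular decompositions need not exist for flat problems.

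## 1. Introduction

Given a continuous map $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.\tag{1}$$
With the Fischer–Burmeister function $\phi(a,b)=\sqrt{a^2+b^2}-a-b$ [2], problem (1) becomes the equation
$$\Phi(x)=0,\qquad \Phi_i(x)=\phi(x_i,F_i(x)),\tag{2}$$
whose merit function is $f=\frac12\|\Phi\|^2$.

Since $\Phi$ is nonsmooth, Su, Lu and Liu [1] write $\Phi=p+q$, with $p$ smooth and $q$ small, and compute steps from
$$\min\ \tfrac12\|\Phi(x)+\nabla p(x)^Td\|^2\qquad\text{s.t. }\|d\|\le\Delta.\tag{3}$$
Here $\nabla p$ is the transposed Jacobian. This use of a smooth approximation goes back to Qi [3]. The analysis in [1] assumes no monotonicity. It relies instead on the decomposition being *regular*: the gradient $\nabla p(x)\Phi(x)$ of the model at $d=0$ must be nonzero whenever $\Phi(x)\neq0$.

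If $F$ is a continuously differentiable $P_0$-function, the stationary points of $f$ are solutions [4, 5]. The usual smoothing of $\phi$ then has nonsingular Jacobians [6], so it gives regular decompositions. Beyond this class, the results known to us impose sign or nonsingularity conditions at the points concerned, as in [4, 6–8]. This leaves a basic question.

*Which complementarity problems have regular decompositions with an arbitrarily small nonsmooth part?*

One expects a strict local minimizer of $f$ that is not a solution to rule them out. In one variable it does. We show that for $n\ge2$ there is no obstruction if $\Phi$ is *nonflat*, that is, if $\Phi/\|\Phi\|$ is constant on no open set. Nonflatness holds for all polynomial problems with three nonzero components, and for almost every constant shift of any $C^1$ map $F$. For nonflat problems we prove the following.

* Any $C^1$ approximation of $\Phi$ with uniform error below $\epsilon$ can be replaced by a regular one with error below $\epsilon$. Where the old model gradient is nonzero, only a set of arbitrarily small measure needs to be changed (Theorem 9).
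* If a solution exists, $p$ can be chosen so that the steps (3), with suitable radii, approach the solution set from every starting point (Theorem 12).
* Another choice of $p$ sends the iterates to infinity from any given half-space at positive distance from the solutions. This is possible even when $F$ is strongly monotone (Theorem 12).

Thus the existence of small regular decompositions requires no $P_0$ condition, and it does not imply solvability. For locally Lipschitz $\Phi$, Theorem 13 shows what a strict nonsolution local minimizer does obstruct, namely a positive lower bound on $\|\nabla p\,\Phi\|$ that survives as $q\to0$. We do not propose a solver, and we do not classify the flat problems.

The field $\nabla p\,\Phi$ is an instance of a surrogate gradient. Gygax and Zenke [9] observed that such fields can be nonconservative and can oppose the true gradient. Our construction borrows rapid oscillation from convex integration [10], local modification of flows from Wilson's plugs [11], and the insertion of a horizontal gradient in a thin layer from Morse theory [12]. The new step uses the variation of $\Phi/\|\Phi\|$ to move $p$ by an arbitrary vector while a sign condition is maintained.

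Section 2 contains the definitions and criteria for nonflatness. The decomposition is constructed in Section 3. Section 4 treats global convergence and its limits, and Section 5 gives examples.

## 2. Preliminaries

Norms, gradients and inner products are Euclidean, and $\|\cdot\|_\infty$ is the supremum of the norm over $\mathbb R^n$. For a continuous map $\Phi:\mathbb R^n\to\mathbb R^n$, put
$$Z=\Phi^{-1}(0),\qquad U=\mathbb R^n\setminus Z,\qquad u=\Phi/\|\Phi\|\ \text{ on }U.$$

### 2.1. Regular Decompositions and Flatness

**Definition 1** (see [1]). A smooth plus nonsmooth decomposition $\Phi=p+q$, with $p\in C^1$, is *regular* if $\nabla p(x)\Phi(x)\ne0$ for all $x\in U$.

**Definition 2.** The map $\Phi$ is *nonflat* if $u$ is not constant on any nonempty open subset of $U$.

**Lemma 3.** *Let $n\ge2$, and let $\Phi$ be given by (2).*

(i) *Suppose that, for some $i\ne j$, $F_i$ and $F_j$ are nonzero polynomials and $(F_i,F_j)$ is not of the form $(\kappa x_j,\,x_i/\kappa)$ with $\kappa\neq0$. Then $\Phi$ is nonflat. Such a pair exists whenever three components of $F$ are nonzero polynomials.*

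(ii) *If $F\in C^1$, then for almost every $\xi\in\mathbb R^n$ the map (2) associated with $F+\xi$ is nonflat.*

*Proof.* (i) The number $t=\phi(a,b)$ satisfies
$$t^2+2(a+b)t+2ab=0,\quad\text{that is,}\quad (t+a)(t+a+2b)=a^2.\tag{4}$$
Suppose that $\Phi(x)=\lambda(x)c$ on an open ball, with $c$ constant and $\lambda>0$. If $c_i=0$, then $x_iF_i$ vanishes on the ball, which is impossible. The same applies to $c_j$. Hence $\lambda$ is a common root of
$$P_l(t)=t^2+\frac{2(x_l+F_l)}{c_l}\,t+\frac{2x_lF_l}{c_l^2},\qquad l=i,j.$$

If $P_i=P_j$, the pairs $\{x_i/c_i,F_i/c_i\}$ and $\{x_j/c_j,F_j/c_j\}$ have equal sums and products, so they coincide. This is the excluded case.

Otherwise, the equation $(P_i-P_j)(\lambda)=0$ shows that $\lambda$ is a rational function on a smaller ball. A rational root of a monic polynomial over $\mathbb R[x]$ is a polynomial. By (4), $x_l+c_l\lambda$ divides $x_l^2$, so $\lambda$ depends only on $x_l$. As this holds for both $l=i$ and $l=j$, $\lambda$ is constant. Then $x_i+c_i\lambda$ divides $x_i^2$ only if $\lambda=0$, a contradiction.

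For the last assertion, note that $F_i$ cannot be a nonzero constant multiple of two different variables.

(ii) Fix a point $x$ with no zero coordinate, and put $\varrho_l=(x_l^2+(F_l(x)+\xi_l)^2)^{1/2}$. The Jacobian at $x$ of the map associated with $F+\xi$ is
$$\operatorname{diag}\Big(\frac{x_l}{\varrho_l}-1\Big)+\operatorname{diag}\Big(\frac{F_l(x)+\xi_l}{\varrho_l}-1\Big)\nabla F(x)^T.$$
It is analytic in $\xi$ and tends to $-I$ as all $\xi_l\to+\infty$. So it is nonsingular for almost every $\xi$. Apply this to a countable dense set of points $x$. On an open set where $u$ is constant, the Jacobian would have rank at most one. $\square$

### 2.2. Admissible Pairs and Boxes

**Definition 4.** A pair $(V,p)$, consisting of a $C^1$ function and a $C^1$ map, is *admissible at $x$* if
$$\langle\nabla V(x),\nabla p(x)\Phi(x)\rangle>0.$$

If $(V,p)$ is admissible on $U$, then $p$ gives a regular decomposition. For a vector field $X$, write $Xp=\nabla p^TX$ for the derivative of $p$ along $X$. When $X$ is a positive multiple of $\nabla V$, admissibility means $\langle\Phi,Xp\rangle>0$.

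Let $V\in C^\infty$ and $X=\nabla V/\|\nabla V\|^2$. A *box* for $V$ is a set $\mathcal T=\overline D\times I$, described in $C^\infty$ coordinates $(z,s)$ defined near $\mathcal T$, such that
$$V=s,\qquad X=\partial_s.$$
Here $D\subset\mathbb R^{n-1}$ is an open ball and $I$ is a compact interval. Flowing a piece of a level set along $X$ shows that every noncritical point is interior to arbitrarily small boxes.

For $\mathcal T\subset U$, we call a level $c\in I$ *active* if $u$ is not constant on $D\times\{c\}$. We write $\operatorname{osc}_{\mathcal T}b=\max_{x,y\in\mathcal T}\|b(x)-b(y)\|$.

We also use Whitney's approximation theorem [13, Chapter 2]. A $C^m$ map on an open set, $m\in\{0,1\}$, has a $C^\infty$ approximation whose error, together with its derivatives up to order $m$, is below any prescribed positive continuous function.

## 3. Construction of a Regular Decomposition

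The following conditions are in force until the end of Theorem 12.

**Assumptions**

(A1) $n\ge2$, and $\Phi:\mathbb R^n\to\mathbb R^n$ is continuous and nonflat.

(A2) $W:\mathbb R^n\to\mathbb R$ is convex and $C^\infty$, and all its minimizers, if it has any, lie in $Z$.

The particular form (2) is not needed. Every nonconstant affine function satisfies (A2), and so does $\|x-x^*\|^2$ for $x^*\in Z$.

We first make active levels plentiful. We then obtain admissibility by adding small sawtooth maps to $p$, and we remove their jumps at active levels.

**Lemma 5.** *Let $V_0\in C^\infty(\mathbb R^n)$ have no critical point in an open set $O\subset U$, and let $\omega>0$ be continuous on $O$. There is $V_1\in C^\infty(\mathbb R^n)$, equal to $V_0$ outside $O$ and without critical points in $O$, such that*
$$|V_1-V_0|+\|\nabla V_1-\nabla V_0\|\le\omega\quad\text{on }O,$$
*and such that active levels are dense in every box for $V_1$ contained in $O$.*

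*Proof.* We may assume that $\omega<\|\nabla V_0\|$. Let $B_1,B_2,\dots$ be balls forming a base of $O$. Starting from $V^{(0)}=V_0$, we construct functions $V^{(j)}$ and marked points $x_j,y_j\in B_j$.

Since $n\ge2$ and $V^{(j-1)}$ has no critical point in $B_j$, there are distinct points $x_j,y\in B_j$ on one of its level sets, with $y$ not previously marked. Choose $\beta_j\in C_c^\infty(B_j)$ equal to $1$ near $y$ and equal to $0$ at $x_j$ and at all earlier marked points. By (A1), there are points $y_j$ arbitrarily near $y$ with $u(y_j)\ne u(x_j)$. Set
$$V^{(j)}=V^{(j-1)}+\lambda_j\beta_j,\qquad \lambda_j=V^{(j-1)}(x_j)-V^{(j-1)}(y_j).$$
Take $y_j$ so near $y$ that $\beta_j(y_j)=1$, $\|\lambda_j\beta_j\|_{C^j}\le2^{-j}$ and $|\lambda_j|(|\beta_j|+\|\nabla\beta_j\|)\le2^{-j}\omega$.

The limit $V_1$ is $C^\infty$ and satisfies the required bound. Moreover, $V_1(x_j)=V_1(y_j)$ and $u(x_j)\ne u(y_j)$ for every $j$. In a box, each set $D\times J$ with $J$ an open interval contains some $B_j$. Hence $J$ contains an active level. $\square$

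The next lemma is the main step. It makes gradient lines shuttle between two places where $\Phi$ has different directions. At each visit, $p$ moves in a direction that is permitted there, and the moves add up to the desired jump.

**Lemma 6.** *Let $\mathcal T=\overline D\times[-\theta,\theta]\subset U$ be a box in which the level $0$ is active. Let $b$ be a $C^\infty$ map near $\mathcal T$ with $\langle\Phi,\partial_sb\rangle>0$ on $\mathcal T$. Let $\rho\in C_c^\infty(D)$ with $0\le\rho\le1$, let $v\in\mathbb R^n$, and let $\eta>0$.*

*Then there is a $C^\infty$ pair $(V,p)$, admissible on $\mathcal T$, which agrees near $\partial\mathcal T$ with $(s,\ b+\rho(z)v\mathbf 1_{\{s>0\}})$ and satisfies*
$$|V-s|\le\eta,\qquad \|p-b\|\le\operatorname{osc}_{\mathcal T}b+\|v\|+\eta.\tag{5}$$

*Proof.* If $\rho\equiv0$, take $(V,p)=(s,b)$. Otherwise we proceed in four steps.

*Step 1: two permitted increments.* Choose $z_1,z_2\in D$ for which the unit vectors $u_i=u(z_i,0)$ differ. Let $e$ be the positive multiple of $u_1-u_2$ with norm $\eta/2$. Then $\langle u_1,e\rangle>0>\langle u_2,e\rangle$. For a sufficiently large integer $N$, the vectors
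$$v_1=e+v/N,\qquad v_2=-e$$
satisfy $\langle u_i,v_i\rangle>0$. Hence there are open neighborhoods $\Omega_i\subset D$ of $z_i$ and a number $\theta_0\in(0,\theta/2)$ such that
$$\langle\Phi,v_i\rangle>0\quad\text{on }\Omega_i\times[0,\theta_0],\qquad i=1,2.\tag{6}$$

Take a concentric open ball $D'$ with $\overline{D'}\subset D$ that contains $z_1$, $z_2$ and $\operatorname{supp}\rho$. Choose $G_i\in C_c^\infty(D)$ positive on $D'$, zero elsewhere, and having $z_i$ as its only critical point in $D'$. Such a function is obtained by composing a radial bump with a diffeomorphism, supported in $D'$, that takes $z_i$ to the center.

Regard $G_i$ as a function on $\mathcal T$, and put
$$Y_i=\nabla G_i/\|\nabla s\|^2.$$
Since $Y_is=\partial_sG_i=0$, the field $Y_i(z,s)$ is tangent to the levels of $s$. It vanishes for $z\notin D'$, and $Y_iG_i>0$ for $z\in D'\setminus\{z_i\}$.

Let $\varphi_i^t$ be the flow of $Y_i(\cdot,0)$. For some $\gamma<G_i(z_i)$, the set $\{G_i>\gamma\}$ lies in $\Omega_i$. On the compact set $\{\min_{\operatorname{supp}\rho}G_i\le G_i\le\gamma\}$, the function $Y_iG_i$ has a positive lower bound. Therefore there is $t_0>0$ with
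$$\varphi_i^{t_0}(\operatorname{supp}\rho)\subset\Omega_i,\qquad i=1,2.\tag{7}$$

*Step 2: the function $V$.* Choose $A\in C_c^\infty(0,1)$ with $A=t_0$ on $[\frac13,\frac23]$. Choose $\nu\in C_c^\infty(\frac13,\frac23)$ with $\nu\ge0$ and $\int\nu=1$. Extend both functions with period one to $[0,2N]$, and by zero outside that interval. Let $i(\sigma)=1$ when $\lfloor\sigma\rfloor$ is even, and $i(\sigma)=2$ otherwise.

For $0<\tau<\min\{\eta,\theta_0/(2N)\}$, put
$$s_1=2N\tau,\qquad a(s)=\tau^{-1}A'(s/\tau).$$
Let $\Theta^t$ be the flow of the scalar equation $\dot s=a(s)$, and define
$$V(z,s)=\Theta^{G_i(z)}(s),\qquad i=i(s/\tau).$$
The function $a$ vanishes near the multiples of $\tau$ and outside $[0,s_1]$. Hence $V$ is $C^\infty$, $|V-s|\le\tau$, and $V=s$ outside $D'\times(0,s_1)$.

A scalar flow satisfies $\partial_s\Theta^t>0$ and $\partial_t\Theta^t(s)=a(s)\,\partial_s\Theta^t(s)$. Consequently $\nabla V=(\partial_s\Theta^t)(\nabla s+a\nabla G_i)$, with $t=G_i(z)$. This is a positive multiple of
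$$\widetilde X=\partial_s+a(s)Y_{i(s/\tau)}.\tag{8}$$

*Step 3: the orbits.* Write the orbit of $\widetilde X$ through $(\zeta,0)$ as $s\mapsto(H_s\zeta,s)$. The map $(\zeta,s)\mapsto(H_s\zeta,s)$ is a diffeomorphism of $\mathcal T$. We have $H_s\zeta=\zeta$ if $s\le0$ or $\zeta\notin D'$, and $H_s=H_{s_1}$ for $s\ge s_1$.

In the variable $\sigma=s/\tau$, the orbit equation reads
$$\frac{dz}{d\sigma}=A'(\sigma)\,Y_{i(\sigma)}(z,\tau\sigma).$$
Its right side is smooth up to $\tau=0$. At $\tau=0$ its solution is $\varphi_{i(\sigma)}^{A(\sigma)}(\zeta)$, which returns to $\zeta$ at every integer. By continuous dependence,
$$H_{\tau\sigma}\zeta\longrightarrow\varphi_{i(\sigma)}^{A(\sigma)}(\zeta)\quad\text{uniformly on }\overline D\times[0,2N]\text{ as }\tau\to0.$$
In particular, $H_{s_1}$ tends uniformly to the identity. By (7), for small $\tau$ we also have
$$H_s(\operatorname{supp}\rho)\subset\Omega_{i(s/\tau)}\quad\text{whenever }\nu(s/\tau)\neq0.\tag{9}$$

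*Step 4: the map $p$.* Define a $C^\infty$ map $\hat p$ on $\mathcal T$ by
$$\hat p(H_s\zeta,s)=b(\zeta,0)+\int_0^s(\partial_sb)(H_t\zeta,t)\,dt+\rho(\zeta)\int_0^{s/\tau}\nu(\sigma)v_{i(\sigma)}\,d\sigma.\tag{10}$$
Then $\hat p=b$ if $s\le0$ or $z\notin D'$. Differentiation along an orbit gives
$$\widetilde X\hat p=\partial_sb+\tau^{-1}\rho(\zeta)\nu(s/\tau)v_{i(s/\tau)}.$$
Put $\beta=\min_{\mathcal T}\langle\Phi,\partial_sb\rangle>0$. By (6) and (9),
$$\langle\Phi,\widetilde X\hat p\rangle\ge\beta\quad\text{on }\mathcal T.\tag{11}$$

The last integral in (10) always has the form $tv+t'e$ with $t,t'\in[0,1]$. For $s\ge s_1$ it equals $N(v_1+v_2)=v$. Thus
$$\hat p(z,s)=b(z,s)+\rho(z)v+E(z)\qquad(s\ge s_1),$$
where
$$E(H_{s_1}\zeta)=b(\zeta,0)-b(H_{s_1}\zeta,s_1)+\int_0^{s_1}(\partial_sb)(H_t\zeta,t)\,dt+\big(\rho(\zeta)-\rho(H_{s_1}\zeta)\big)v.$$
The map $E$ vanishes outside $D'$ and tends uniformly to zero as $\tau\to0$.

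Fix a smooth function $\chi(s)\in[0,1]$, independent of $\tau$, which is $0$ for $s\le\theta/2$ and $1$ near $\theta$. Set
$$p=\hat p-\chi(s)E(z).$$
Then $p$ has the required form near $\partial\mathcal T$. For $s\le\theta/2$, admissibility follows from (8) and (11). For $s\ge\theta/2$, we have $\widetilde X=\partial_s$ and
$$\langle\Phi,\partial_sp\rangle\ge\beta-\max|\chi'|\,\max_{\mathcal T}\|\Phi\|\,\max\|E\|,$$
which is positive for small $\tau$.

Finally, (10) bounds $\|p-b\|$ by $\operatorname{osc}_{\mathcal T}b+O(\tau)+\|v\|+\eta/2$ for $0\le s\le s_1$. For $s\ge s_1$ the bound is $\|v\|+\max\|E\|$. This proves (5) for small $\tau$. $\square$

**Lemma 7.** *Let $V_0\in C^\infty(\mathbb R^n)$ have no critical point in $U$, and let $p_0\in C^m(\mathbb R^n,\mathbb R^n)$, where $1\le m\le\infty$. Suppose that the set $K$ of points of $U$ at which $(V_0,p_0)$ is not admissible is closed in $\mathbb R^n$. Let $O$ be open with $K\subset O\subset U$, and let $\eta>0$.*

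*Then there is a pair $V\in C^\infty$, $p\in C^m$, admissible on $U$ and equal to $(V_0,p_0)$ outside $O$, with*
$$\|V-V_0\|_\infty\le2\eta,\qquad\|p-p_0\|_\infty\le10\eta.$$

*Proof.* *Step 1: preparation.* Choose open sets with $K\subset O_1$, $\overline{O_1}\subset O_2$ and $\overline{O_2}\subset O$. There is a continuous function $\omega:U\to(0,\eta]$ such that changing $\nabla V_0$ and $\nabla p_0$ pointwise by at most $\omega$ creates no critical point in $U$ and preserves admissibility on $U\setminus O_1$.

Whitney approximation and a cutoff supported in $O$ give a map $p_1\in C^m$ that is $C^\infty$ on $O_2$, equals $p_0$ outside $O$, and is $\omega$-close to $p_0$ together with its first derivatives. Apply Lemma 5 on $O_2$ to obtain $V_1$. The pair $(V_1,p_1)$ is admissible on $U\setminus O_1$. Put $X=\nabla V_1/\|\nabla V_1\|^2$ on $U$.

*Step 2: sawtooth maps.* Choose boxes $\mathcal T_i=\overline{D_i}\times I_i\subset O_2$ for $V_1$, indexed by $i\ge1$ and locally finite in $\mathbb R^n$. Choose also unit vectors $w_i$ and functions $\rho_i\in C_c^\infty(D_i)$ and $\mu_i\in C_c^\infty(\operatorname{int}I_i)$, with $0\le\rho_i\le1$ and $\mu_i\ge0$, such that:

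* $\operatorname{osc}_{\mathcal T_i}p_1\le\eta$ and $\langle\Phi,w_i\rangle>0$ on $\mathcal T_i$;
* the sets $\{\rho_i(z)\mu_i(s)>0\}$ cover $\overline{O_1}$.

To do this, cover the intersection of $\overline{O_1}$ with each shell $\{j\le\|x\|\le j+1\}$ by finitely many small boxes.

There are compact sets $C_i\subset\{\rho_i\mu_i>0\}$ that still cover $\overline{O_1}$. Multiply each $\mu_i$ by a constant so large that $\rho_i\mu_i\langle\Phi,w_i\rangle>|\langle\Phi,Xp_1\rangle|$ on $C_i$. Extending $\rho_i\mu_i$ by zero, we obtain
$$\langle\Phi,Xp_1\rangle+\sum_i\rho_i\mu_i\langle\Phi,w_i\rangle>0\quad\text{on }U.\tag{12}$$

Let $M_i(s)=\int_{-\infty}^s\mu_i$ and $c_{i,0}=\min I_i$. By Lemma 5, we can choose finitely many active levels $c_{i,1}<c_{i,2}<\cdots$ in $\operatorname{int}I_i$, the last lying beyond $\operatorname{supp}\mu_i$, such that
$$\kappa_{i,l}:=M_i(c_{i,l})-M_i(c_{i,l-1})\le2^{-i}\eta.$$
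Working inductively in $i$, we make all the levels $c_{i,l}$ with $l\ge1$ distinct. Define
$$R_i=\rho_i(z)\Big(M_i(s)-\sum_{l\ge1}\kappa_{i,l}\mathbf 1_{\{s>c_{i,l}\}}\Big)w_i$$
on $\mathcal T_i$, and $R_i=0$ elsewhere. This map vanishes near $\partial\mathcal T_i$ and has norm at most $2^{-i}\eta$. Hence $\bar p=p_1+\sum_iR_i$ is within $\eta$ of $p_1$.

Away from the discs $\overline{D_i}\times\{c_{i,l}\}$, the map $\bar p$ is $C^m$, and $\langle\Phi,X\bar p\rangle$ is the left side of (12). So $(V_1,\bar p)$ is admissible on $U$ away from the discs.

*Step 3: removal of the jumps.* The discs are compact, locally finite and pairwise disjoint, since they lie on distinct levels of $V_1$. They can therefore be thickened to pairwise disjoint boxes
$$\mathcal T'=\overline{D_i}\times[c-\theta,c+\theta]\subset\mathcal T_i,\qquad c=c_{i,l},$$
with $\theta$ depending on the disc. On such a box,
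$$\bar p=b+\rho_i(z)v\mathbf 1_{\{s>c\}},\qquad v=-\kappa_{i,l}w_i,$$
where $b$ is $C^\infty$ near $\mathcal T'$. By (12), $\langle\Phi,\partial_sb\rangle>0$ on $\mathcal T'$. Also $\|v\|\le\eta$ and $\|b-p_1\|\le2\eta$, so $\operatorname{osc}_{\mathcal T'}b\le5\eta$.

Apply Lemma 6 in each $\mathcal T'$, with the level $c$ in place of $0$, and keep $(V_1,\bar p)$ elsewhere. By local finiteness, the resulting pair has the stated smoothness. It is admissible on $U$. By (5), $|V-V_1|\le\eta$ and $\|p-p_1\|\le9\eta$, and the stated bounds follow. $\square$

Lemma 7 needs a pair that is already admissible near the solutions. The next lemma supplies one.

**Lemma 8.** *For every $\eta>0$ there is $r\in C^\infty(\mathbb R^n,\mathbb R^n)$ with $\|r\|_\infty\le\eta$ such that $(W,r)$ is admissible on $U$.*

*Proof.* By (A2), $\nabla W\ne0$ on $U$. Let $X=\nabla W/\|\nabla W\|^2$ wherever $\nabla W\neq0$. Convexity implies that $\|\nabla W\|$ is nondecreasing along the orbits of $X$. Forward orbits therefore have bounded speed, avoid the critical set, and exist for all time.

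Given $y\in U$, take a box $\overline D\times[s_0,s_1]$ for $W$ that contains $y$ in its interior and on which $\langle\Phi,\Phi(y)\rangle>0$. The flow extends its coordinates to an embedding of $\overline D\times[s_0,\infty)$. The embedding is proper because $W=s$.

Choose $\rho\in C_c^\infty(D)$ with $\rho\ge0$. Choose a smooth nondecreasing function $\chi$ that vanishes near $s_0$ and is constant for $s\ge s_1$. Arrange that $\rho\chi'>0$ at $y$. Then
$$r_y=\rho(z)\chi(s)\Phi(y),$$
extended by zero, is bounded and $C^\infty$ on $\mathbb R^n$. It satisfies $\langle\Phi,Xr_y\rangle\ge0$ on $U$, with strict inequality near $y$.

Countably many of these neighborhoods, belonging to points $y_j$, cover $U$. Take $r=\sum_j\lambda_jr_{y_j}$. Here $\lambda_j>0$ is so small that the $j$th term has supremum at most $2^{-j}\eta$ and $C^j$ norm at most $2^{-j}$ on the ball of radius $j$ about the origin. $\square$

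**Theorem 9.** *Suppose that (A1) and (A2) hold. Let $\epsilon,\delta>0$, and let $p_0\in C^m$, $1\le m\le\infty$, satisfy $\|\Phi-p_0\|_\infty<\epsilon$. Then there are $p\in C^m$ and $V\in C^\infty$ such that:*

(i) *$\|\Phi-p\|_\infty<\epsilon$ and $\|V-W\|_\infty<\epsilon$;*

(ii) *$\langle\nabla V,\nabla p\,\Phi\rangle>0$ on $U$;*

(iii) *$p=p_0$ on an open set that contains all of $S=\{x:\nabla p_0(x)\Phi(x)\ne0\}$ except a subset of Lebesgue measure less than $\delta$.*

*In particular, under (A1) alone, $\Phi$ has regular decompositions with $p\in C^\infty$ and $\|q\|_\infty$ arbitrarily small.*

*Proof.* Put $g_0=\nabla p_0\,\Phi$. We first change $W$ so that it is compatible with $p_0$ on most of $S$.

Call a closed ball in $S$ *small* if $W$ oscillates by less than $\epsilon/2$ on it, and if each of $\nabla W$ and $g_0$ makes an angle less than $\pi/4$ there with its value at the center. Apply the Vitali covering theorem in each open unit cube of the integer lattice. This gives disjoint small balls $B_j$, finitely many in each cube, that cover $S$ up to measure less than $\delta/2$. Choose smaller concentric closed balls $B_j'$ whose union $C$ covers $S$ up to measure less than $\delta$. Both $C$ and $\bigcup_jB_j$ are closed.

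Let $a_j$ be the center of $B_j$. Since $n\ge2$, there is a smooth path $\Lambda_j(t)$ in $SO(n)$ with the following properties:

* it is constant for $t$ up to the radius of $B_j'$;
* it equals the identity for $t$ near the radius of $B_j$;
* $\Lambda_j(0)^T\nabla W(a_j)$ is a positive multiple of $g_0(a_j)$.

Define a diffeomorphism $\psi$ by
$$\psi(x)=a_j+\Lambda_j(\|x-a_j\|)(x-a_j)\quad\text{on }B_j,$$
and by $\psi(x)=x$ elsewhere. The function $V_0=W\circ\psi$ has no critical point in $U$ and satisfies $\|V_0-W\|_\infty\le\epsilon/2$. On $B_j'$, both $\nabla V_0$ and $g_0$ make an angle less than $\pi/4$ with $g_0(a_j)$. Hence $(V_0,p_0)$ is admissible on $C$.

Next we change $p_0$ near $Z$. Take $r$ from Lemma 8 with $\|r\|_\infty\le\epsilon/3$. Choose a smooth function $\chi:\mathbb R^n\to[0,1]$ that equals $1$ near $Z$ and is supported in the open set $\{\|\Phi\|<\epsilon/3\}\setminus\bigcup_jB_j$. Put $p_1=(1-\chi)p_0+\chi r$. Then
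$$\|\Phi-p_1\|_\infty\le\max\{\|\Phi-p_0\|_\infty,\ 2\epsilon/3\}<\epsilon.$$

The pair $(V_0,p_1)$ equals $(W,r)$ near $Z$ and equals $(V_0,p_0)$ near $C$. So the points of $U$ at which it is not admissible form a closed subset of $\mathbb R^n$ contained in $O=U\setminus C$. Lemma 7, with $\eta$ sufficiently small, gives (i) and (ii). The interior of $C$ serves for (iii).

For the last assertion, take $W(x)=x_1$ and obtain $p_0\in C^\infty$ by Whitney approximation. $\square$

**Remark 10.** If $F\in C^1$, one may take for $p_0$ the smoothing of [1, Remark 6] with a sufficiently small parameter.

Good local behavior can also be retained. Suppose that $x^*$ is an isolated point of $Z$ and that $(W,p_0)$ is admissible on a punctured neighborhood of $x^*$. In the proof, take $\chi=1$ near $Z\setminus\{x^*\}$ and $\chi=0$ near $x^*$, and delete a small closed ball about $x^*$ from $O$. Then $p=p_0$ near $x^*$.

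This applies when $p_0=\Phi$ near $x^*$, the Jacobian $J$ at $x^*$ is nonsingular, and $W=\|x-x^*\|^2$. Indeed, in that case
$$\langle\nabla W,\nabla p_0\,\Phi\rangle=2\|J(x-x^*)\|^2+o(\|x-x^*\|^2).$$

## 4. Global Convergence Property

We now fix $p$ and iterate the subproblem (3), accepting every step.

**Algorithm B**

*Step 1.* Choose $x_0\in\mathbb R^n$ and a continuous radius function $\bar\Delta:U\to(0,1]$. Set $k=0$.

*Step 2.* If $\Phi(x_k)=0$, stop.

*Step 3.* Let $d_k$ be any solution of (3) with $x=x_k$ and $\Delta=\bar\Delta(x_k)$.

*Step 4.* Set $x_{k+1}=x_k+d_k$, increase $k$ by one, and return to Step 2.

**Lemma 11.** *Let $(V,p)$ be admissible on $U$. There is a radius function for which $V(x_k)$ is decreasing and every accumulation point of Algorithm B lies in $Z$, whatever the starting point.*

*Proof.* On $U$, put
$$g=\nabla p\,\Phi,\qquad B=\nabla p\,\nabla p^T,\qquad c=\frac{\langle\nabla V,g\rangle}{2\|g\|}>0.$$
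A solution $d$ of (3) satisfies $g+Bd=-\lambda d$ for some $\lambda\ge0$ with $\lambda(\Delta-\|d\|)=0$.

Let $x$ range over a compact subset of $U$. For small $\Delta$ we have $g+Bd\ne0$, and hence
$$\frac d\Delta=-\frac{g+Bd}{\|g+Bd\|}\longrightarrow-\frac g{\|g\|}\qquad(\Delta\to0),$$
uniformly in $x$ and in the choice of $d$. Thus, for all $\Delta$ below a positive constant depending only on the compact set,
$$V(x+d)\le V(x)-c(x)\Delta.\tag{13}$$
Exhausting $U$ by compact sets, we obtain a continuous function $\bar\Delta:U\to(0,1]$ for which (13) holds with $\Delta=\bar\Delta(x)$.

Suppose that a subsequence of the iterates tends to $\bar x\in U$. The decreasing sequence $V(x_k)$ then converges, so (13) gives $c(x_k)\bar\Delta(x_k)\to0$. This contradicts $c(\bar x)\bar\Delta(\bar x)>0$. $\square$

**Theorem 12.** *Suppose that (A1) holds, and let $\epsilon>0$. Each of the following can be achieved by some regular decomposition with $p\in C^\infty$ and $\|q\|_\infty<\epsilon$, together with some radius function.*

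(i) *If $Z\neq\emptyset$: from every starting point, Algorithm B either stops at a solution or generates a bounded sequence with $\operatorname{dist}(x_k,Z)\to0$.*

(ii) *If $\mathcal H$ is a given closed half-space at positive distance from $Z$ (any closed half-space if $Z=\emptyset$): from every $x_0\in\mathcal H$, Algorithm B generates a sequence with $\|x_k\|\to\infty$.*

*Proof.* For (i), choose $x^*\in Z$ and apply Theorem 9 and Lemma 11 with $W=\|x-x^*\|^2$. Since $V(x_k)\le V(x_0)$,
$$\|x_k-x^*\|^2\le\|x_0-x^*\|^2+2\epsilon.$$
So the sequence is bounded, and all its accumulation points lie in $Z$.

For (ii), choose a nonconstant affine function $W$ with $W\le0$ on $\mathcal H$ and $W\ge3\epsilon$ on $Z$. Then $V(x_k)<\epsilon$ for all $k$, while $V>2\epsilon$ on $Z$. The sequence can neither reach $Z$ nor accumulate there. By Lemma 11, it has no accumulation point. $\square$

We finish by showing what a local minimum of $f$ still prevents. A *well* is a compact set $M\subset U$ with an interior point $x^\circ$ such that
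$$h:=\min_{\partial M}\|\Phi\|-\|\Phi(x^\circ)\|>0.$$
Every small closed ball about a strict local minimizer of $f$ in $U$ is a well.

**Theorem 13.** *Let $n\ge1$, and let $\Phi$ be locally Lipschitz, but not necessarily nonflat. Let $M$ be a well, and let $L$ be a Lipschitz constant of $u$ on $M$. Suppose that $\Phi=p+q$, with $p\in C^1$ and $\|q\|_\infty\le\epsilon<h/2$.*

(i) *There is $y\in M$ with $\|\nabla p(y)\Phi(y)\|\le L\epsilon\|\Phi(y)\|$. In particular, if $u$ is constant on $M$, the decomposition is not regular.*

(ii) *If a $C^1$ curve $\gamma$ in $M$ joins $x^\circ$ to $\partial M$ and satisfies $\langle\dot\gamma,\nabla p\,\Phi\rangle\le0$, then*
$$L\epsilon\operatorname{length}(\gamma)\ge h-2\epsilon.$$

*Proof.* The function $G=\langle u,p\rangle$ differs from $\|\Phi\|$ by at most $\epsilon$. Its minimum over $M$ is therefore attained at an interior point $y$. For a unit vector $e$ and $y'=y+te$ with $t>0$ small,
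$$0\le G(y')-G(y)=\langle u(y),p(y')-p(y)\rangle+\langle u(y')-u(y),\Phi(y')-q(y')\rangle.$$
Moreover,
$$\langle u(y')-u(y),\Phi(y')\rangle=\tfrac12\|\Phi(y')\|\,\|u(y')-u(y)\|^2=O(t^2).$$
Dividing by $t$ and letting $t\to0$ gives $0\le\langle e,\nabla p(y)u(y)\rangle+L\epsilon$. As $e$ is arbitrary, (i) follows.

Along $\gamma$ we have $\langle\dot u,\Phi\rangle=0$ almost everywhere, because $\|u\|=1$. Hence
$$\dot G=\langle\dot\gamma,\nabla p\,u\rangle-\langle\dot u,q\rangle\le L\epsilon\|\dot\gamma\|$$
almost everywhere. The total increase of $G$ along $\gamma$ is at least $h-2\epsilon$, and integration proves (ii). $\square$

**Remark 14.** The proof of [1, Lemma 10] uses a positive lower bound for $\|\nabla p\,\Phi\|$ along the iterates, while the smoothing parameter changes. Theorems 9 and 13 show that, on a well of a nonflat locally Lipschitz map, every member of a family of decompositions can be regular although no common lower bound exists as $q\to0$.

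The theorems also describe how a curve of model descent leaves a well. It must increase $f$, and its length is at least of order $1/\epsilon$.

## 5. Examples

The first example shows the change between one and two variables. It is a variant of an example of Billups [14].

**Example 15.** Let $F_1(x)=x_1^2-2x_1-1$. For $n=1$, the unique solution of (1) is $1+\sqrt2$. We have $\Phi>0$ on $[-3,1]$, and
$$\Phi(-3)=\sqrt{205}-11,\qquad\Phi(0)=2,\qquad\Phi(1)=\sqrt5+1.$$
Thus $[-3,1]$ is a well with $h=\sqrt5-1$ and $L=0$. By Theorem 13, every regular decomposition has $\|q\|_\infty\ge(\sqrt5-1)/2$.

Now add an uncoupled variable, with $F_2(x)=x_2$. Since $|\Phi_2|\ge(2-\sqrt2)|x_2|$, the rectangle $[-3,1]\times[-6,6]$ is a well with the same $h$. However, $\Phi$ is now nonflat by Lemma 3. For every $\epsilon>0$, Theorem 12 gives a regular decomposition with $\|q\|_\infty<\epsilon$, and a radius function, for which Algorithm B converges to $(1+\sqrt2,0)$ from every point of the plane.

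**Example 16.** Let $n\ge2$ and $F_i(x)=-x_i-1$. Problem (1) has no solution. Here
$$\Phi_i(x)=1+\sqrt{x_i^2+(x_i+1)^2},$$
so $f$ is smooth and convex and has compact level sets. By Lemma 3 and Theorem 9, regular decompositions with arbitrarily small $q$ nevertheless exist. Hence regularity, uniform smallness of $q$ and compact level sets together do not imply solvability.

In contrast, $F_i(x)=x_i-1$ is strongly monotone and has the unique solution $(1,\dots,1)$. By Theorem 12(ii), it has regular decompositions with arbitrarily small $q$ for which Algorithm B, with suitable radii, diverges from every point with $x_1\le0$.

**Example 17.** Let $n=2$ and
$$F_1(x)=-1-x_1^2-(x_2-3)^2,\qquad F_2(x)=0.$$
On the closed disc of radius $2$ about $(0,3)$, we have $\Phi_2=0$ and $\Phi_1\ge-F_1>0$. At the center $\Phi_1=2$, and on the boundary $\Phi_1\ge5$. The disc is thus a well with $h\ge3$ on which $u$ is constant. By Theorem 13, every regular decomposition has $\|q\|_\infty\ge3/2$. So nonflatness cannot be omitted from Theorem 9, even for polynomial problems in two variables.
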